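# HIT-AND-RUN HAS NEARLY OPTIMAL WORST-CASE ORACLE COMPLEXITY, EVEN AMONG SAMPLERS WITH BOUNDED ADVICE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized cutting plane methods are analyzed with an oracle that returns uniform points of a convex body in $\mathbb R^n$, and implemented with a boundary oracle that returns chords. We show that, in the worst case and up to logarithmic factors, the first oracle costs $n^2$ calls of the second per point. Let $n$ be large, $\ln N\le n^{1/20}$, and $\ell=\ln(nN)$. On a random symmetric polytope with polynomially many facets in $nN$, every algorithm that generates $N$ approximately uniform and approximately independent points needs $Nn^2/\ell^{18}$ calls. The oracle may answer exactly. The algorithm may also receive $S$ arbitrary bits about the body and $m$ free uniform points, provided that $S+mn\le Nn/\ell^5$. Known results for hit-and-run match the bound up to logarithmic factors once the advice is long enough to hold a rounding matrix. As a consequence, no Markov chain improves on hit-and-run by more than such factors on all near-isotropic bodies. Moreover, reproducing the iterates of the randomized cutting plane method, with polynomially many points per step and a fixed target accuracy, takes nearly $n^3$ calls in the worst case.

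**Key words.** convex optimization, randomized algorithms, hit-and-run, boundary oracle, lower bounds

**AMS subject classifications.** 90C25, 90C60, 65C05, 68Q17

## 1. Introduction.

Many methods in optimization and control consume random points of a convex body. A typical use is the problem
$$\min c^\top x\quad\text{subject to}\quad x\in\mathcal X,\tag{1.1}$$
where $\mathcal X\subset\mathbb R^n$ is a convex body lying between two balls of known radii $r<R$. Following Bertsimas and Vempala [2], Dabbene, Shcherbakov, and Polyak [6] proposed a randomized cutting plane (RCP) method for (1.1). It draws uniform points in the current set and cuts the set at the best of them. They proved geometric convergence under the assumption of a *uniform generating oracle*. Their implementation replaces this oracle by the hit-and-run walk [17], which needs only a *boundary oracle* (BO).

The value of such a method depends on the number of BO calls spent on one point. On an isotropic body and from a warm start, hit-and-run needs about $n^2$ calls, up to logarithmic factors [5, 21]; the earlier bound was $n^3$ [13]. Both [2] and [6] express the hope that faster generators will be found. This is plausible when many points are needed, since a generator could study the body once, store what it has learned, and produce later points cheaply.

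The known lower bounds do not exclude this. Rademacher and Vempala [14] proved that estimating the volume takes nearly $n^2$ membership queries. Vempala [19] recently obtained the same bound for linear optimization and for one uniform point. Liu, Peng, Stepin, and Tang [12] showed that isotropic rounding takes nearly $n^3$ membership queries, which implies an average price of nearly $n^2$ for the first $O(n)$ points. All these bounds include the cost of getting to know the body. In [12], for instance, the hard part is to find the center of gravity, and this has to be done only once.

We prove that the price does not drop afterwards. For large $n$ and $\ln N\le n^{1/20}$, generating $N$ points takes nearly $Nn^2$ calls in the worst case. The result differs from those above in four respects:

(i) The generator may receive arbitrary information about the body, of size up to $Nn/\ln^5(nN)$ bits. When $N$ is a large enough power of $n$, this covers any preprocessing with a given polynomial output size, such as a rounding matrix, a list of facets, or a trained proposal distribution.

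(ii) The generator may receive exactly uniform starting points, charged at $n$ bits each.

(iii) The oracle returns whole chords, with exact real endpoints.

(iv) The output may be very inaccurate. A relative entropy of $n/\ln^2(nN)$ per point is allowed.

The hard body is an intersection of random slabs. A fixed point at the typical distance from the origin violates nearly $n$ of them. We show that an algorithm cannot find a feasible point at this distance unless it learns nearly $n$ numbers about each of nearly $n$ slabs. We also show that well-separated points need different slabs. The probability of avoiding this work is so small that we can afford a union bound over all advice strings.

Several tools are borrowed. Conditional independence of the constraints given the answers is used in [14] and, for exact real answers, by Zhang, Zhang, Qi, and Lin [20]; see also Kerger [8]. Removing side information by guessing it is standard for direct product theorems [10]. Our test function is a deconvolution kernel [18], and we handle its adaptive choice by the PAC-Bayesian mixture method [4]. The new step is to show that this kernel, although very large pointwise, has a bounded conditional mean on every constraint about which little is known.

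Section 2 fixes the model and recalls the upper bound. Section 3 describes the polytope, and section 4 reduces BO calls to questions about single constraints. The main estimate is proved in section 5, and the lower bounds follow in section 6. Section 7 applies them to the RCP method.

## 2. Generators and the hit-and-run algorithm.

Throughout, $N\ge1$ is the number of points requested, and
$$\ell\doteq\ln(nN),\qquad \mu\doteq(nN)^{-2}.$$
The letters $C,c_0$ denote positive absolute constants.

*Assumption 1 (boundary oracle).* A call specifies a line in $\mathbb R^n$. The answer is the exact, possibly empty, intersection of this line with $\mathcal X$.

This includes both the membership oracle and the BO of [6], in which the line must pass through a feasible point.

A *generator with budget* $(S,m)$ is a measurable randomized algorithm with unlimited arithmetic and memory. It receives $m$ independent uniform points of $\mathcal X$ and a string of $S$ bits, called the *advice*. The advice may be random and may depend on $\mathcal X$ in any way. The generator calls the BO adaptively and returns a list $x^{(1)},\dots,x^{(N)}$.

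Let $\pi$ be the uniform distribution on $\mathcal X$. The output is *acceptable* if at least one of the following conditions holds.

* (A1) Its law is within total variation distance $1/3$ of $\pi^{\otimes N}$.
* (A2) Its relative entropy with respect to $\pi^{\otimes N}$ is at most $Nn/\ell^2$.
* (A3) Each point is within total variation distance $\mu$ of $\pi$, and any two points $x,x'$ of the list are $\mu$-independent. That is, for all Borel sets $E,F$,
$$|\mathbb P\{x\in E,\,x'\in F\}-\mathbb P\{x\in E\}\mathbb P\{x'\in F\}|\le\mu.$$

Hit-and-run draws a uniformly random line through the current point and moves to a uniform point of the chord, so each step is one call. A body is *near-isotropic* if $\pi$ has mean zero and covariance eigenvalues in $[1/2,3/2]$. The next statement combines [21, Theorems 1.1 and F.1] with the isoperimetric bound of [9].

PROPOSITION 2.1 (Zhang, Klartag). *Let $\mathcal X$ be near-isotropic and $0<\epsilon<1/2$. If the initial law is at most $\pi/\epsilon$, then hit-and-run is within total variation distance $\epsilon$ of $\pi$ after $Cn^2\ln n\,\ln^3(1/\epsilon)$ steps.*

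LEMMA 2.2 (cost of hit-and-run). *There is a generator with $S=O(n^2\ln(nR/r))$ and $m=1$ that satisfies* (A3) *and makes $O(Nn^2\ell^4)$ calls on every convex body lying between balls of radii $r$ and $R$.*

*Proof.* The covariance eigenvalues lie between $r^2/(n+1)^2$ and $R^2$; see [7]. Hence $S$ bits describe a linear map that makes a translate of $\mathcal X$ near-isotropic. Run hit-and-run in these coordinates from the given uniform point. Record a point each time the number of steps in Proposition 2.1, with $\epsilon=\mu$, has elapsed.

Every recorded point is uniform. Let $x$ precede $x'$. If $\pi(E)<\mu$, the inequality in (A3) is trivial. Otherwise the law of $x$ given $x\in E$ is at most $\pi/\mu$, and the proposition applies. $\square$

Proposition 2.1 is not used in the lower bounds.

## 3. Statistical properties of uniform points in a random polytope.

From now on, $n$ exceeds a sufficiently large absolute constant $n_0$, and $\ln N\le n^{1/20}$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$, let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail, and let $\mathcal B_t$ be the centered ball of radius $t$. Define $M,L,k,b$ by
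$$M\doteq(nN)^{400},\qquad L\doteq\ln M=400\,\ell,\qquad k\doteq n/L^3,\qquad M\bar\Phi(b)=k.$$
Then $L$ is as large as we wish, and
$$L^{19}\le n,\qquad nN=M^{0.0025},\qquad 1.4\sqrt L\le b\le\sqrt{2L}.\tag{3.1}$$
We use these relations without further comment. Let $A$ have independent rows $a_1,\dots,a_M$ with law $\gamma$, and put
$$\mathcal X_A\doteq\{x:\ |a_i^\top x|\le b,\ i=1,\dots,M\}.$$
We call $A$ *typical* if
$$\mathcal B_{1/\sqrt n}\subseteq\mathcal X_A\subseteq\mathcal B_{1+L^{-1/2}},\qquad \mathrm{vol}(\mathcal X_A)\ge\mathrm{vol}(\mathcal B_{1-L^{-5/4}}).\tag{3.2}$$

LEMMA 3.1. *The matrix $A$ is typical with probability at least $0.99$.*

*Proof.* Except with probability $Me^{-n/(2L^2)}$, all rows have norm at most $\sqrt n(1+1/L)$. Assume this; the first inclusion follows. Since $t\le\varphi(t)/\bar\Phi(t)\le t+1$ for $t\ge0$,
$$e^{s(b-s)}\le\bar\Phi(b-s)/\bar\Phi(b)\le e^{s(b+1)},\qquad 0\le s\le b.\tag{3.3}$$

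Take a $1/(4\sqrt n)$-net of the unit sphere with at most $e^{nL}$ points. By (3.3), a given net point $u$ has $\max_i a_i^\top u<b-1/2$ with probability at most $\exp(-ke^{0.6\sqrt L})\le e^{-2nL}$. If this happens at no net point, then $\max_i a_i^\top u\ge b-1$ for every unit vector $u$. This gives the second inclusion.

Let $g\sim\mathcal N(0,I/n)$. By Šidák's inequality [16], the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Using (3.3) with $s=b/L$, we get
$$\mathbb P\{g\in\mathcal X_A\}\ge(1-2e^3k/M)^M\ge e^{-50k}.$$
Let $\mathcal B_\rho$ have the same volume as $\mathcal X_A$. Among sets of given volume, the centered ball has the largest Gaussian measure. If $\rho<1$, the Chernoff bound therefore gives $e^{-50k}\le\mathbb P\{\|g\|\le\rho\}\le e^{-n(1-\rho)^2}$. Hence $1-\rho\le\sqrt{50}\,L^{-3/2}\le L^{-5/4}$. $\square$

Put $N'\doteq\lceil N/2\rceil$. A list of $N$ points is *spread* if it contains points $x_1,\dots,x_{N'}$ of $\mathcal X_A$ such that, with $u_l\doteq x_l/\|x_l\|$,
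$$\|x_l\|\ge1-\frac1{4L},\qquad |u_l^\top u_{l'}|\le\frac1{10}\quad(l\ne l').\tag{3.4}$$

LEMMA 3.2. *If $A$ is typical, an acceptable output on $\mathcal X_A$ is spread with probability at least $1/2$.*

*Proof.* Let $x\sim\pi$ and let $u$ be a unit vector. The cone $\{|u^\top x|>\|x\|/100\}$ occupies at most a fraction $2e^{-n/20000}$ of a centered ball. Comparing volumes by (3.2), we obtain
$$\mathbb P\Big\{\|x\|<1-\frac1{4L}\Big\}\le e^{-n/(5L)},\qquad \mathbb P\Big\{|u^\top x|>\frac{\|x\|}{100}\Big\}\le e^{-n/(5L)}.\tag{3.5}$$
Call a point of a list *bad* if it is infeasible, violates the norm condition in (3.4), or violates the angle condition with an earlier nonzero point. A list with at most $N/2$ bad points is spread.

Under $\pi^{\otimes N}$, each point is bad with conditional probability at most $Ne^{-n/(5L)}\le e^{-n/(6L)}$. So the list fails to be spread with probability at most $2^Ne^{-Nn/(12L)}\le e^{-Nn/(13L)}$. This settles (A1). Under (A2), the entropy inequality bounds the probability of failure by
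$$\frac{Nn/\ell^2+\ln2}{Nn/(13L)}\le\frac12.$$

Now assume (A3). Let $u,u'$ be the directions of two output points, with direction zero for the origin. Choose an even $d$ with $100N\le10^d\le10^4N$. By $\mu$-independence, scalar functions of the two points that are bounded by one have covariance at most $4\mu$ in absolute value. Grothendieck's inequality, whose constant is below 2 (see [1]), gives the bound $8\mu$ for inner products of functions with values in a Euclidean unit ball. Apply this to the $d$th tensor powers of $u$ and $u'$. Together with (3.5), it yields
$$\mathbb E(u^\top u')^d\le100^{-d}+e^{-n/(5L)}+2\mu+8\mu\le100^{-d}+11\mu.$$
Thus $\mathbb P\{|u^\top u'|>1/10\}\le10^{-d}+11\cdot10^d\mu\le1/(50N)$. Each point is therefore bad with probability at most $0.03$, and Markov's inequality finishes the proof. $\square$

## 4. A row-by-row implementation of the boundary oracle.

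We use two kinds of questions about a single row. A *test* reveals whether $a_i^\top x>b$ for a chosen vector $x$, and is *positive* if so. A *measurement* reveals the number $a_i^\top x$. Positive tests and measurements are called *costly*.

A *row protocol* is a deterministic adaptive sequence of such questions that obeys three rules:

* a row is measured only after it has had a positive test;
* each row is addressed at most $M^{0.01}$ times;
* at most $Q\doteq Nn^2/(4L^{15})$ questions are costly.

After adding idle steps, it has exactly $H\doteq M^{1.01}$ steps. It *succeeds* if it ends by naming $N'$ points that satisfy (3.4), each of which has tested negative on every row.

Algorithm 1 answers one BO call for $\mathcal X_A\cap\mathcal B_2$. This set equals $\mathcal X_A$ when $A$ is typical.

ALGORITHM 1 (ROW-BY-ROW BOUNDARY ORACLE).

Input: a line $\{y+tv:t\in\mathbb R\}$. Output: a segment $I$, possibly empty.

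1. Let $I$ be the intersection of the line with $\mathcal B_2$, and order the rows uniformly at random.
2. If $I$ is empty or no row is left, return $I$. Otherwise take the next row $a_i$.
3. Test $a_i$ on the endpoints of $I$ and their negatives, stopping at the first positive test.
4. If a test was positive, measure $a_i^\top y$ and $a_i^\top v$, and set $I\Leftarrow I\cap\{|a_i^\top x|\le b\}$.
5. Go to 2.

LEMMA 4.1. *Suppose a deterministic algorithm makes at most $T=Nn^2/L^{17}$ calls to the* BO *of $\mathcal X_A\cap\mathcal B_2$ and returns a spread list with probability $P$ over $A$. Then some row protocol succeeds with probability at least $P/2$.*

*Proof.* Answer the calls by Algorithm 1. Then, for each output point, test it and its negative on all rows, stopping at the first positive test. If the list is spread, this identifies $N'$ points as required. Each row is addressed at most $6T+2N\le M^{0.01}$ times.

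We count costly questions by backward analysis [15]. Fix $A$, which fixes all the lines. Among any $j$ rows, at most two have the property that removing them changes the resulting segment. For an empty segment this follows from Helly's theorem on the line. So the $j$th row in the random order changes $I$ with probability at most $2/j$. Each change involves three costly questions, so their expected total is at most $6(1+L)T+N\le\lfloor Q\rfloor/2$.

Abort when the count reaches $\lfloor Q\rfloor$. For every $A$ this happens with probability at most $1/2$. Finally, fix the best choice of the random orders. $\square$

We next describe what a protocol knows about a row. A *cell measure* is the law $\nu$ of $\xi+g$, where $\xi$ is a fixed vector of a subspace $V$, and $g$ is standard Gaussian in $V^\perp$ conditioned on a convex set of Gaussian measure $z>0$. Its *potential* is
$$\Pi\doteq\tfrac14\|\xi\|^2+\ln(1/z)\ge0.$$
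Its mean $\bar a$ satisfies
$$\|\bar a\|^2\le\|\xi\|^2+2\ln(1/z)\le4\Pi,\qquad \int e^{\theta^\top(a-\bar a)}\,d\nu\le e^{\|\theta\|^2/2}\quad(\theta\in\mathbb R^n).\tag{4.1}$$
The first bound follows from $e^{\theta^\top\mathbb Eg}\le e^{\|\theta\|^2/2}/z$ with $\theta=\mathbb Eg$. The second holds because every exponential tilt of $\nu$ has covariance at most $I$, by the Brascamp–Lieb inequality [3].

Each question concerns one row. By induction, given the first $s$ answers the rows are independent, and row $i$ follows a cell measure $\nu_{i,s}$ whose subspace $V$ is spanned by the measured directions. Write $\Pi_i(s)$ for its potential and $\mathbb E_s$ for expectation given these answers.

LEMMA 4.2 (growth of the potentials). *For every row protocol, $\mathbb E_se^{\Pi_i(s+1)-\Pi_i(s)}\le2$. Moreover, for all $\theta,j>0$,*
$$\mathbb P\{\text{at least } j \text{ rows ever have potential above }\theta\}\le eH^Qe^{-\theta j}.\tag{4.2}$$

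*Proof.* An outcome of a test that changes $z$ to $z'$ has probability $z'/z$ and multiplies $e^\Pi$ by $z/z'$. So each of the two outcomes contributes at most one to the expectation.

A measurement that reveals anything reveals a coordinate $t$ along a unit vector of $V^\perp$. If $z(t)$ is the Gaussian measure of the resulting section, then $t$ has density $\varphi(t)z(t)/z$, and $e^\Pi$ is multiplied by $e^{t^2/4}z/z(t)$. The expectation is at most $\int e^{t^2/4}\varphi(t)\,dt=\sqrt2$.

Let $\tilde\Pi_i$ be $\Pi_i$ stopped when it first exceeds $\theta$, and let $q_s$ count the costly questions up to time $s$. By the two computations above, each step multiplies $H^{-q_s}\exp\sum_i\tilde\Pi_i(s)$ by at most $1+1/H$ in conditional expectation. Its final mean is thus at most $e$, and Markov's inequality gives (4.2). $\square$

## 5. Probabilistic analysis of row protocols.

A successful protocol finds unit vectors $u$ for which no row has $a_i^\top u>b+1/b$. For a fixed $u$ this is exponentially unlikely in $k$, but there are too many directions for a union bound. We therefore replace $u$ by a very noisy copy $w$, which carries much less than $k$ units of information about $u$, and correct the test function for the noise.

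### 5.1. The test function.

Let $p$ be the smallest even integer with $p\ge20L$. Put
$$\Omega\doteq4bp,\qquad \sigma^2\doteq L^4/n,\qquad \lambda\doteq\Omega^2\sigma^2\le CL^7/n,\qquad h\doteq n/L^{10}.$$
Let $\omega$ be the sum of $p$ independent uniform variables on $[-4b,4b]$, so that $|\omega|\le\Omega$. With $b'\doteq b+2/b$, define
$$\psi(t)\doteq\mathbb E_\omega e^{\mathrm i\omega(t-b')}=\left(\frac{\sin 4b(t-b')}{4b(t-b')}\right)^p\in[0,1].$$
On the interval $|t-b'|\le1/(4b\sqrt p)$ we have $\psi(t)\ge1/2$ and $\varphi(t)\ge e^{-4}\varphi(b)\ge e^{-4}bk/M$. Therefore
$$\kappa\doteq M\int\psi(t)\varphi(t)\,dt\ge\frac{k}{4e^4\sqrt p}\ge\frac{c_0n}{L^{7/2}}.\tag{5.1}$$

The derivatives satisfy
$$|\psi^{(j)}(t)|\le\Omega^j\quad(t\in\mathbb R),\qquad |\psi^{(j)}(t)|\le j!\,\Omega^je^{1-p}\quad(t\le b+1/b).\tag{5.2}$$
The first bound is immediate. For the second, consider the complex disc of radius $1/\Omega$ around $t$. On it the sine has modulus at most $e^{1/p}$, and the denominator has modulus at least $4-1/p\ge e$. Hence $|\psi|\le e^{1-p}$ there, and Cauchy's estimate applies.

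For $w\in\mathbb R^n$ define the real function
$$\psi_w(a)\doteq\mathbb E_\omega\exp\Big(\mathrm i\omega(a^\top w-b')+\tfrac12\omega^2\sigma^2\|a\|^2\Big).$$
It is bounded in absolute value by $e^{\lambda\|a\|^2/2}$. Since $\lambda<1$, this bound is integrable under every cell measure, which justifies the exchanges of integrals below.

### 5.2. Single row analysis.

LEMMA 5.1. *Let $\nu$ be a cell measure with potential $\Pi$, let $\|u\|=1$, and let $w\sim\mathcal N(u,\sigma^2I)$. Then $X\doteq\int\psi_w\,d\nu$ satisfies*
$$\mathbb EX=\int\psi(a^\top u)\,d\nu,\qquad \mathbb EX^p\le6e^{\Pi/h},\qquad \mathbb E(|X|-2)_+\le M^{-13}e^{\Pi/h}.\tag{5.3}$$
*If $\Pi\le h$, then also*
$$(\mathbb EX^2)^{1/2}\le2\,\nu\{a^\top u>b+1/b\}+M^{-9}.\tag{5.4}$$

*Proof.* Let $a,a'$ be independent with law $\nu$, and let $g,g'$ be independent with law $\mathcal N(\bar a,I)$. Applying the second bound of (4.1) twice, we get for $|s|\le1/2$
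$$\mathbb Ee^{sa^\top a'}\le\mathbb Ee^{sg^\top g'}=(1-s^2)^{-n/2}\exp\frac{s\|\bar a\|^2}{1-s}\le e^{ns^2+8|s|\Pi}.$$
Put $\beta\doteq\lambda p^2/2\le CL^9/n$. Then $n\beta^2\le1$ and $8\beta h\le1$, so
$$\mathbb Ee^{\beta|a^\top a'|}\le6e^{\Pi/h}.\tag{5.5}$$

Take fixed vectors $v_1,\dots,v_q$ and independent copies $\omega_j$ of $\omega$. Integration over $w$ cancels the diagonal terms and gives
$$\mathbb E_w\prod_{j=1}^q\psi_w(v_j)=\mathbb E_\omega\exp\Big(\mathrm i\sum_j\omega_j(v_j^\top u-b')-\sigma^2\sum_{j<j'}\omega_j\omega_{j'}v_j^\top v_{j'}\Big).\tag{5.6}$$
The case $q=1$ is the formula for the mean. For $q=p$, draw the $v_j$ independently from $\nu$. Hölder's inequality over the $\binom p2$ pairs yields
$$\mathbb EX^p\le\mathbb E\exp\Big(\lambda\sum_{j<j'}|v_j^\top v_{j'}|\Big)\le\mathbb Ee^{\beta|a^\top a'|}\le6e^{\Pi/h}.$$
The third claim in (5.3) follows from $(|X|-2)_+\le2^{1-p}X^p$.

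For $q=2$, expanding the last exponential in (5.6) gives $\mathbb EX^2=\mathbb E\,\mathcal K(a,a')$, where
$$\mathcal K(a,a')\doteq\sum_{j\ge0}\frac{(\sigma^2a^\top a')^j}{j!}\,\psi^{(j)}(a^\top u)\,\psi^{(j)}(a'^\top u).$$
Write $y\doteq\lambda|a^\top a'|$. By (5.2), we always have $|\mathcal K|\le e^y$. If $y\le1/2$ and one of $a^\top u$, $a'^\top u$ is at most $b+1/b$, then $|\mathcal K|\le e^{1-p}\sum_jy^j\le6M^{-20}$. For $\Pi\le h$, inequality (5.5) gives
$$\mathbb E[e^y;\,y>1/2]\le6e\cdot e^{1/2-p^2/4}\le M^{-20}.$$
Hence $\mathbb EX^2\le e^{1/2}\nu\{a^\top u>b+1/b\}^2+7M^{-20}$, which implies (5.4). $\square$

The next lemma shows that a row which the protocol has only just encountered is relevant to at most one of the output points.

LEMMA 5.2. *Let $u_1,\dots,u_{N'}$ be unit vectors satisfying the angle condition in* (3.4), *and let $w_l\sim\mathcal N(u_l,\sigma^2I)$ be independent. Let $\nu$ be $\gamma$ conditioned on a convex set of measure $z>0$, and put*
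$$X_l\doteq\int\psi_{w_l}\,d\nu,\qquad D\doteq\sum_l|X_l|-\max_l|X_l|.$$
*If $z\ge M^{-1.1}$, then $\mathbb ED^2\le M^{-0.08}$. For every $z$,*
$$z\,\mathbb E\Big(\sum_lX_l-3\Big)_+\le M^{-1.03}.\tag{5.7}$$

*Proof.* Suppose first that $z\ge M^{-1.1}$. Then $\Pi\le1.1L\le h$, and $\|\bar a\|^2\le2.2L$ by (4.1). Let $l^*$ maximize $\bar a^\top u_l$. For $l\ne l^*$,
$$2\bar a^\top u_l\le\|\bar a\|\,\|u_l+u_{l^*}\|\le2.2\sqrt L.$$
Thus $b-\bar a^\top u_l\ge0.3\sqrt L$. From (4.1) and $\nu\le\gamma/z$ we get
$$\nu\{a^\top u_l>b\}\le\eta\doteq\min\{M^{-0.045},\,k/(Mz)\}.$$
Since $D\le\sum_{l\ne l^*}|X_l|$, inequality (5.4) gives $\mathbb ED^2\le9N^2\eta^2$. This proves the first claim. It also gives $z\,\mathbb ED^2\le9N^2kM^{-1.045}\le9M^{-1.04}$. Now (5.7) follows from (5.3) and
$$\Big(\sum_lX_l-3\Big)_+\le\sum_l(|X_l|-2)_++D^2.$$

If $z<M^{-1.1}$, then (5.3) gives $\mathbb E|X_l|\le(6z^{-1/h})^{1/p}\le2z^{-0.01}$. The left side of (5.7) is then at most $2Nz^{0.99}\le M^{-1.03}$. $\square$

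### 5.3. Overall analysis.

THEOREM 5.3 (success probability). *Let $n\ge n_0$, $\ln N\le n^{1/20}$, and $J\doteq Nn/L^4$. Every row protocol succeeds with probability at most $4e^{-2J}$.*

*Proof.* We construct a nonnegative random variable with mean at most one. We then show that success forces it to be at least $e^{2J}$, unless one of three unlikely events occurs.

*Step 1: states of a row.* A row is *asleep* until its potential first exceeds $\ln2$, and *awake* from then on. Every half-space $\{a^\top x>b\}$ has Gaussian measure below $1/2$, so a positive test wakes a sleeping row. Hence a row has not been measured up to and including the step at which it wakes. Until then, its law is $\gamma$ conditioned on a convex set.

A row becomes *frozen* if it wakes with $z<M^{-1.1}$, or if its potential exceeds $h$. It then stays frozen. Let $\mathsf{Few}$ be the event that, at the end, fewer than $M^{0.01}$ rows are awake and fewer than $2J$ are frozen.

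We have $Q\ln H\le0.26Jh$. By (4.2), each of the following events has probability at most $e^{-2J}$: that $M^{0.01}$ rows wake, and that $J$ potentials exceed $h$. At any step, a row wakes with $z<M^{-1.1}$ with conditional probability at most $4M^{-1.1}$. So this happens at least $J$ times with probability at most $(4HM^{-1.1})^J\le e^{-2J}$. Altogether,
$$\mathbb P\{\mathsf{Few}\}\ge1-3e^{-2J}.\tag{5.8}$$

*Step 2: a supermartingale.* Fix $W=(w_1,\dots,w_{N'})$. For all $i$ and $l$,
$$X_{il}(s)\doteq\int\psi_{w_l}\,d\nu_{i,s}=\mathbb E_s\psi_{w_l}(a_i)$$
is a martingale. When row $i$ wakes, let $l(i)$ be the first index maximizing $|X_{il}|$, and let $D_i$ be the sum of the other $|X_{il}|$ at that time.

Define $Y_i(0)\doteq\sum_lX_{il}(0)$. At a step addressing row $i$, the increment of $Y_i$ depends on the state of the row before the step:

* if the row is asleep, it is the increment of $\sum_lX_{il}$;
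* if the row is awake and not frozen, it is the increment of $X_{i,l(i)}$;
* if the row is frozen, it is zero.

At other steps $Y_i$ does not change. Thus $Y_i$ is a martingale. From the time the row wakes, up to and including the step at which it freezes,
$$|Y_i(s)-X_{i,l(i)}(s)|\le D_i.\tag{5.9}$$

Let
$$G(y)\doteq\max\{1-y/6,\ 1/2\}=1-y/6+(y-3)_+/6.$$
If step $s+1$ addresses a row $i$ that is not frozen, put $\varepsilon_s\doteq\mathbb E_s(Y_i(s+1)-3)_+$. Otherwise put $\varepsilon_s\doteq0$. Since $G\ge1/2$, the addressed row satisfies
$$\mathbb E_sG(Y_i(s+1))\le G(Y_i(s))+\varepsilon_s/6\le G(Y_i(s))\,e^{\varepsilon_s}.$$
Only one row changes at each step. Hence
$$Z(W)\doteq\exp\Big(-\sum_{s<H}\varepsilon_s\Big)\prod_{i=1}^M\frac{G(Y_i(H))}{G(Y_i(0))}$$
has mean at most one. So does its average $\bar Z$ over independent $w_l\sim\mathcal N(0,\sigma^2I)$, and therefore
$$\mathbb P\{\bar Z\ge e^{2J}\}\le e^{-2J}.\tag{5.10}$$

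*Step 3: change of measure.* Fix a sequence of answers on which the protocol succeeds and $\mathsf{Few}$ holds. Let $u_1,\dots,u_{N'}$ be the directions of the points it names. Write $\mathbb E_U$ for expectation over independent $w_l\sim\mathcal N(u_l,\sigma^2I)$, with the answers held fixed. The relative entropy of this law with respect to the centered one is $N'/(2\sigma^2)\le J/2$. By Jensen's inequality,
$$\ln\bar Z\ge\mathbb E_U\ln Z(W)-J/2.\tag{5.11}$$
The remaining steps estimate the three parts of $\mathbb E_U\ln Z(W)$.

*Step 4: initial values.* We have $-\ln G(y)\ge1-G(y)=y/6-(y-3)_+/6$. By (5.3), $\mathbb E_UY_i(0)=N'\kappa/M$. Using (5.7) with $z=1$, we obtain
$$-\sum_i\mathbb E_U\ln G(Y_i(0))\ge N'\kappa/6-1.\tag{5.12}$$

*Step 5: final values.* A frozen row has $\ln G\ge-\ln2$. For the other rows we use $\ln G(y)\ge-|y|$. The named points tested negative on every row, so each $\nu_{i,H}$ is supported on
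$$a^\top u_l\le\frac{b}{1-1/(4L)}\le b+\frac1b,\qquad l=1,\dots,N'.$$
For a row that is not frozen, (5.4) therefore gives $\mathbb E_U|X_{il}(H)|\le M^{-9}$. If such a row is awake, Lemma 5.2 gives $\mathbb E_UD_i\le M^{-0.04}$. By (5.9),
$$\sum_i\mathbb E_U\ln G(Y_i(H))\ge-2J\ln2-NM^{-8}-M^{-0.03}\ge-2J\ln2-1.\tag{5.13}$$

*Step 6: correction terms.* The number $\varepsilon_s$ is an integral over the possible next answers, given the first $s$ answers. The vectors $u_l$ are now fixed, so we may exchange this integral with $\mathbb E_U$ and apply section 5.2 to each possible next cell measure.

If the addressed row is asleep, the step is a test, and an outcome leading to measure $z'$ has probability at most $2z'$. By (5.7), $\mathbb E_U\varepsilon_s\le4M^{-1.03}$. There are at most $M^{1.01}$ such steps.

If the row is awake and not frozen, then (5.9) gives
$$(Y_i(s+1)-3)_+\le\sum_l(|X_{il}(s+1)|-2)_++D_i^2.$$
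By Lemma 4.2 and Jensen's inequality, $\mathbb E_se^{\Pi_i(s+1)/h}\le2e$. So (5.3) and Lemma 5.2 yield $\mathbb E_U\varepsilon_s\le2eNM^{-13}+M^{-0.08}$. On $\mathsf{Few}$ there are at most $M^{0.02}$ such steps. Summing both kinds of steps,
$$\sum_s\mathbb E_U\varepsilon_s\le1.\tag{5.14}$$

Combining (5.11)–(5.14) gives $\ln\bar Z\ge N'\kappa/6-2J-3$. By (5.1), $N'\kappa\ge c_0\sqrt L\,J/2$, so $\ln\bar Z\ge2J$. The theorem now follows from (5.8) and (5.10). $\square$

## 6. The cost of the uniform generating oracle.

THEOREM 6.1 (cost of $N$ points). *There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$ and $\ln N\le n^{1/20}$, and consider any generator whose budget satisfies*
$$S+mn\le Nn/\ell^5.$$
*With probability at least $0.98$, the matrix $A$ is typical and at least one of the following holds on $\mathcal X_A$:*

(a) *the expected number of* BO *calls exceeds $Nn^2/\ell^{18}$;*

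(b) *the output is spread with probability less than $1/2$, and hence satisfies none of* (A1)–(A3).

*Proof.* Let $P(A)$ be the probability that the generator returns a spread list within $Nn^2/L^{17}$ calls.

Fix the advice string, the $m$ input points, and the random seed independently of $A$. Run the generator on $\mathcal X_A\cap\mathcal B_2$, and count a run that exceeds this number of calls or returns nothing as a failure. By Lemma 4.1 and Theorem 5.3, it returns a spread list with probability at most $8e^{-2J}$ over $A$.

For typical $A$, the uniform law on $\mathcal X_A$ is at most $e^n$ times the uniform law on $\mathcal B_2$, by (3.2). Integrate over $m$ independent points of $\mathcal B_2$ and over the seed, and sum over all advice strings. Since $S+mn\le J$, we get
$$\mathbb E\,[P(A);\,A\text{ typical}]\le2^Se^{mn}\cdot8e^{-2J}\le8e^{-J}.$$
By Lemma 3.1 and Markov's inequality, with probability at least $0.98$ the matrix is typical and $P(A)<1/4$.

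Suppose (a) fails for such a matrix. Since $\ell^{18}\ge4L^{17}$, the generator exceeds $Nn^2/L^{17}$ calls with probability at most $1/4$. Its output is therefore spread with probability less than $1/2$, and Lemma 3.2 gives (b). $\square$

*Remark 1 (sharpness).* Typical polytopes have $R/r\le2\sqrt n$. So for $N\ge n\ln^7n$, the generator of Lemma 2.2 fits the budget of Theorem 6.1. In this range the best possible cost per point lies between $n^2/\ell^{18}$ and $Cn^2\ell^4$. The restriction on the budget cannot be relaxed by more than its logarithmic factor, because with $m=N$ no calls are needed.

The advice also lets us treat samplers that are handed a body already in good position.

COROLLARY 6.2 (near-isotropic bodies). *Let $n\ge n_0$, and consider procedures that work on every centrally symmetric near-isotropic polytope in $\mathbb R^n$, accessed through its* BO.

(a) *If a procedure returns a point within total variation distance $1/10$ of $\pi$ using at most $q$ calls in expectation, then $q\ge c_0n^2/\ln^{18}n$.*

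(b) *Suppose a Markov chain preserves $\pi$, uses at most $q$ calls per step in expectation under $\pi$, and has operator norm at most $1-\delta$ on the mean-zero functions in $L^2(\pi)$, where $0<\delta\le1$. Then $q/\delta\ge c_0n^2/\ln^{19}n$.*

*Proof.* Take $N=n^2$. As in Lemma 2.2, $O(n^2\ln n)$ bits of advice describe a linear map that makes a typical $\mathcal X_A$ near-isotropic. This advice and one uniform point fit the budget of Theorem 6.1. A BO call for the image is one BO call for $\mathcal X_A$, and we map the output points back.

For (a), run the procedure $N$ times independently. By (3.5), each point is bad with probability at most $1/10+Ne^{-n/(5L)}$. So the list is spread with probability more than $1/2$, and Theorem 6.1 gives $Nq>Nn^2/\ell^{18}$.

For (b), start at the given uniform point and record a point every $\lceil2\ell/\delta\rceil$ steps. The recorded points are uniform and pairwise $e^{-2\ell}$-independent, so (A3) holds. The expected number of calls is at most $3N\ell q/\delta$, and Theorem 6.1 applies again. $\square$

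## 7. Application to the RCP algorithm.

At step $j$, the RCP algorithm of [6] draws $N_0$ independent uniform points of the current set. It selects the point $z_j$ of smallest cost and keeps the part of the set where $c^\top x\le c^\top z_j$. It was shown in [6] that cones are the worst case for its convergence rate. We therefore take
$$\mathcal C_A\doteq\{(t,y)\in\mathbb R^{n+1}:\ 0\le t\le1,\ y\in t\mathcal X_A\}$$
and minimize $t$. This is a linear program with optimal value zero.

THEOREM 7.1 (cost of RCP). *Let $0<\alpha<1$ and*
$$N\doteq\left\lceil\frac{(n+1)\ln(1/\alpha)}{1+\ln N_0}\right\rceil,$$
*and assume $n\ge n_0$ and $\ln N\le n^{1/20}$. For typical $A$, the* RCP *algorithm needs at least $N$ steps to reach expected error $\alpha$ on $\mathcal C_A$. Any algorithm that reproduces the law of $(z_1,\dots,z_N)$ within total variation distance $1/3$ on all these cones makes, on one of them, more than*
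$$\frac{n^3\ln(1/\alpha)}{(1+\ln N_0)\,\ln^{18}(nN)}$$
BO *calls in expectation.*

*Proof.* A uniform point of $\mathcal C_A\cap\{t\le\tau\}$ has the form $(t,tx)$, where $(t/\tau)^{n+1}$ is uniform on $[0,1]$ and $x$ is independent of $t$ and uniform in $\mathcal X_A$. Write $z_j=(t_j,t_jx_j)$ and $t_0=1$.

The variable $(n+1)\ln(t_{j-1}/t_j)$ is the maximum of $N_0$ standard exponential variables, so its mean is at most $1+\ln N_0$. By Jensen's inequality,
$$\mathbb Et_j\ge\exp\Big(-\frac{j(1+\ln N_0)}{n+1}\Big),$$
which proves the first claim.

The selection of $z_j$ depends only on the first coordinates. Hence $x_1,\dots,x_N$ are independent and uniform in $\mathcal X_A$, and an algorithm reproducing the iterates yields a generator satisfying (A1). The map $(t,y)\mapsto y/t$ sends the part of a line with $t>0$ into a line. So one BO call for $\mathcal X_A$ answers one BO call for $\mathcal C_A$. Theorem 6.1 with $S=m=0$ completes the proof. $\square$

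For fixed $\alpha$ and $N_0$ polynomial in $n$, the bound is $n^3$ up to logarithmic factors. By comparison, given an inscribed ball, problem (1.1) can be solved to relative accuracy $\alpha$ with $n^2\ln^{O(1)}(nR/(r\alpha))$ membership queries [11]. Thus no improvement in point generation can make a faithful implementation of RCP optimal in the number of oracle calls.

*Remark 2 (scope).* Theorem 7.1 does not cover variants that give up the law of the ideal iterates, such as the heuristic implementation in [6, section 7.1]. All our bounds count calls to an oracle that returns chords, so they do not restrict methods that read the constraint data directly. Finally, the results are asymptotic. We have not tried to optimize $n_0$, the powers of the logarithms, or the exponent in $M=(nN)^{400}$.
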